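# MEDIAN CONDORCET WINNER IDENTIFICATION IN DUELING BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Every preference matrix has a *median Condorcet winner*: an arm that loses by $\varepsilon$ or more to at most half of its opponents. We determine the cost of finding one among $K$ arms. On arbitrary matrices it is $\tilde\Theta(K^{3/2}/\varepsilon^2)$ comparisons. Without noise, finding a tournament player who wins at least half of its matches takes $\Theta(K^{3/2})$ randomised queries, with no logarithmic gap. When the preferences aggregate the rankings of a population and $\varepsilon\le 1/64$, the cost drops to $\tilde\Theta(\min\{K^{3/2}/\varepsilon^2,(K/\varepsilon^2)^{4/3}\})$. One algorithm, based on the ballot theorem, attains both rates. We also give matching bounds for the quantiles $\frac12+\gamma$, whose cost stops depending on $K$ at $\gamma\approx K^{-1/2}$.

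## 1 INTRODUCTION

In a dueling bandit (Yue et al., 2012), a learner compares pairs of arms, and arm $i$ wins against arm $j$ with an unknown probability $P(i,j)$. A Condorcet winner beats all other arms. Majority preferences can be cyclic even when every individual is consistent, so such an arm may not exist.

Anonymous (2027) proposes a relaxation: an $(\varepsilon,\eta)$-*Condorcet winner* loses by $\varepsilon$ or more to at most a fraction $\eta$ of its opponents. That paper observes that one always exists for $\eta=\frac12$, because each pair has at most one loser. Regular tournaments show that no smaller constant works. We call an $(\varepsilon,\frac12)$-Condorcet winner a *median Condorcet winner*.

**Objective.** The existence proof averages over the whole matrix. We ask how much of the matrix must be examined to find the arm that it promises. More generally, we ask for an $(\varepsilon,\frac12+\gamma)$-Condorcet winner with $\gamma\ge0$. With $\bar\gamma:=\gamma+1/K$, the answer is expressed through

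$$H_{\rm all}:=\min\Big\{\frac1{\bar\gamma^2},\ \frac{\sqrt K}{\bar\gamma}\Big\},\qquad H_{\rm mix}:=\min\Big\{H_{\rm all},\ \Big(\frac{K}{\bar\gamma\varepsilon}\Big)^{2/3}\Big\}.$$

**What is known.** The algorithm QUANTILECW of Anonymous (2027) assumes that an $(\varepsilon,\eta)$-winner exists and returns a $(2\varepsilon,2\eta)$-winner. At $\eta=\frac12$, where the assumption is free, the guarantee is empty. Algorithms for the exact winner (Maiti et al., 2024; Saad et al., 2026) also assume existence. For the median winner, we know of no earlier worst-case bound below the $\tilde O(K^2/\varepsilon^2)$ cost of estimating every entry.

In noiseless tournaments, finding a vertex of *maximum* out-degree takes $\Theta(K^2)$ randomised queries (Mande et al., 2023). If that vertex has $\ell$ losses, the cost is $\Theta(\ell K)$ (Beretta et al., 2021), which is still quadratic near the median. Its quantum query complexity is $\Theta(K^{3/2})$ (Gilani et al., 2026; Arora & Kumar, 2026). That result concerns a different problem and model from ours. We are not aware of earlier subquadratic algorithms, or superlinear randomised lower bounds, for finding a vertex of at least *average* out-degree.

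**Contributions.**

- **Arbitrary matrices** (Sec. 3). Our algorithm BALLOT finds a median Condorcet winner after examining $O(K^{3/2})$ pairs in expectation. Neither the margin nor the quantile is relaxed.
- **Mixtures of rankings** (Sec. 4.1). If each comparison is answered by a random individual who holds a ranking, a learning stage reduces this number to $\tilde O(K^{4/3}\varepsilon^{-2/3})$. The population may contain any number of distinct rankings.
- **Lower bounds** (Sec. 4.2). For small $\bar\gamma$, every algorithm needs $\Omega(H_{\rm all}/\varepsilon^2)$ comparisons in general, and $\Omega(H_{\rm mix}/\varepsilon^2)$ on mixtures with $\varepsilon\le1/64$.
- **Quantiles around the median** (Sec. 5). Both lower bounds are attained up to logarithms, jointly in $K$, $\varepsilon$ and $\gamma$.

For a fixed $\varepsilon\le1/64$, the minimax costs are as follows, up to logarithms.

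| Target quantile | Arbitrary matrices | Mixtures of rankings |
|---|---|---|
| one loss below $\frac12$ ($K$ odd, existence promised) | $K^2$ | $K^2$ |
| $\frac12$ | $K^{3/2}$ | $K^{4/3}$ |
| $\frac12+\gamma$, with $K^{-1}\le\gamma\le K^{-1/2}$ | $\sqrt K/\gamma$ | $(K/\gamma)^{2/3}$ |
| $\frac12+\gamma$, with $K^{-1/2}\le\gamma\ll1$ | $\gamma^{-2}$ | $\gamma^{-2}$ |

The upper bounds are proved in the main text and the lower bounds in the appendix.

## 2 SETTING AND TWO BASIC TOOLS

**Setting.** Let $K\ge2$, $\varepsilon\in(0,\frac12]$, $\gamma\in[0,\frac12]$ and $\delta\in(0,\frac12]$. The gap matrix $\Delta(i,j):=P(i,j)-\frac12$ is skew-symmetric, and comparisons are independent. Let

$$\beta_\varepsilon(a):=\frac{|\{j\ne a:\Delta(a,j)\le-\varepsilon\}|}{K-1}.$$

An algorithm is $(\varepsilon,\gamma,\delta)$-*correct* on a class of matrices if, on each of them, it stops almost surely and returns an arm $a$ with $\beta_\varepsilon(a)\le\frac12+\gamma$ with probability at least $1-\delta$. Its number of comparisons is $\tau$.

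The matrix is a *mixture of rankings* if $P(i,j)=\mathbb P(i\succ j)$ for all $i\ne j$, for some random linear order $\succ$. This covers Bradley–Terry–Luce models, Mallows models and all their mixtures. A *tournament* is a skew-symmetric matrix with off-diagonal entries $\pm1$. We write $x_+:=\max(x,0)$.

### 2.1 LABELS

To *label* a pair, compare it $N:=\lceil8\varepsilon^{-2}\ln(2K^4/\delta)\rceil$ times and form the empirical gap $\hat\Delta(i,j)$. Set $T(i,j)=-T(j,i)$ to the sign of $\hat\Delta(i,j)$ if $|\hat\Delta(i,j)|\ge\varepsilon/2$, and to $0$ otherwise. Labels are computed on demand and stored. In the analysis, we regard all of $T$ as drawn in advance.

By Hoeffding's inequality, all empirical gaps are within $\varepsilon/4$ of the truth on an event $\mathcal E$ of probability at least $1-\delta/(2K^2)$. On $\mathcal E$,

$$\Delta(i,j)\le-\varepsilon\ \Rightarrow\ T(i,j)=-1,\qquad T(i,j)\ne0\ \Rightarrow\ T(i,j)\Delta(i,j)\ge\varepsilon/4.\tag{1}$$

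### 2.2 A BALLOT TEST

The *ballot test* reads a list in uniformly random order. It rejects as soon as the sum of the entries read is non-positive, and accepts if this never happens.

**Lemma 2.1 (Ballot test).** *Consider a list of $n$ entries in $\{-1,0,1\}$ with sum $u$. Let $d$ be the smaller of its numbers of positive and of negative entries. The test accepts with probability $u_+/n$, and it reads at most $1+u_++\sqrt{2d}$ entries in expectation.*

*Proof.* Acceptance is impossible if $u\le0$. Otherwise, let $z$ be the number of non-zero entries. The test accepts exactly when the first entry is non-zero and the non-zero entries have positive partial sums. These events are independent. The first has probability $z/n$, and the second has probability $u/z$ by the ballot theorem (Bertrand, 1887).

Let $S_t$ be the $t$-th partial sum. Condition on the set of the first $t$ entries and apply the formula just proved. It shows that the test survives $t$ steps with probability $\mathbb E(S_t)_+/t$.

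Set aside $d$ positive and $d$ negative entries. Their contribution to $S_t$ has mean zero and variance at most $2dt/n$, so its positive part has mean at most $\frac12\sqrt{2dt/n}$. The remaining non-zero entries share one sign, so the positive part of their contribution has mean $tu_+/n$. The expected number of entries read is therefore at most

$$1+\sum_{t=1}^n\Big(\frac{u_+}n+\frac12\sqrt{\frac{2d}{nt}}\Big)\le1+u_++\sqrt{2d}.\qquad\square$$

Abandoning a candidate when a random walk returns to zero is a familiar device in searches among infinitely many coins (Chandrasekaran & Karp, 2014). The useful feature here is that the acceptance probability is exactly proportional to $u_+$. This lets us turn an averaging argument into an algorithm.

## 3 MEDIAN CONDORCET WINNER IDENTIFICATION

**Algorithm.** BALLOT takes a tournament $G$, called the *guess*, and tests the corrections that the labels make to it. Any guess is allowed, and a better guess lowers the cost. Let $T'$ be the tournament equal to $T$ where $T\ne0$ and to $G$ elsewhere.

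> **Algorithm 1** BALLOT$(G,\gamma)$
>
> Set $B\leftarrow\lfloor(\frac12+\gamma)(K-1)\rfloor+1$. Repeat the following round with fresh randomness.
>
> 1. Draw an arm $a$ uniformly. Let $h_a$ be its number of losses in $G$.
> 2. Form a list of length $2K$ from the $K-1$ entries $\frac12(T'(a,j)-G(a,j))$, $j\ne a$, together with $|B-h_a|$ copies of ${\rm sign}(B-h_a)$, and zeros.
> 3. Run the ballot test, labelling a pair only when its entry is read. If the test accepts, **return** $a$.

Let $D_a:=|\{j\ne a:T(a,j)=-G(a,j)\}|$, and let $D:=\frac1K\sum_aD_a$ be the average number of errors of the guess per arm.

**Theorem 3.1 (Median identification).** *For any guess, BALLOT is $(\varepsilon,\gamma,\delta/2)$-correct on all matrices. Given $T$ and $G$, the expected number of labels it reads is at most*

$$2K+\frac{8(1+\sqrt{2D})}{\bar\gamma}.\tag{2}$$

*In particular, it finds a median Condorcet winner with $\mathbb E\tau=O(K^{3/2}\varepsilon^{-2}\ln\frac K\delta)$.*

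*Proof.* Let $\ell_a$ be the number of losses of $a$ in $T'$. The list of $a$ sums to
$$u_a:=(h_a-\ell_a)+(B-h_a)=B-\ell_a.$$
An accepted arm thus has $\ell_a\le B-1\le(\frac12+\gamma)(K-1)$. On $\mathcal E$, (1) gives $(K-1)\beta_\varepsilon(a)\le\ell_a$, so the output is valid.

Since $T'$ is a tournament, the average of $u_a$ is $B-\frac{K-1}2$. This is a multiple of $\frac12$ and strictly exceeds $\gamma(K-1)$. Hence

$$U:=\frac1K\sum_a(u_a)_+\ \ge\ \max\{\tfrac12,\gamma(K-1)\}\ \ge\ \bar\gamma K/4.$$

The copies of ${\rm sign}(B-h_a)$ all have one sign, so the list of $a$ has $d\le D_a$. By Lem. 2.1 and Jensen's inequality, a round accepts with probability $U/(2K)$ and reads at most $1+U+\sqrt{2D}$ entries in expectation. By Wald's identity, the total is at most $2K(1+U+\sqrt{2D})/U$, which gives (2). For the last claim, use $D\le K$ and $\bar\gamma=1/K$. $\square$

**Discussion.** In a noiseless tournament a label costs one query. BALLOT then never errs and makes $O(K^{3/2})$ queries in expectation.

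Randomisation is necessary for this. Let an adversary award each new match to the player with fewer wins so far. A deterministic algorithm must see $\lceil(K-1)/2\rceil$ wins of the player it returns. The $i$-th of these is against an opponent with at least $i-1$ wins, so $\Omega(K^2)$ matches have been played.

## 4 IDENTIFICATION UNDER MIXTURES OF RANKINGS

### 4.1 ALGORITHM AND UPPER BOUND

For a mixture of rankings, a good guess can be learned from few labels. Let $L:=\lceil\log_2K\rceil$, and let $q$ be the least odd integer above $40L^2\varepsilon^{-2}\ln K$. Let $\mathcal G$ be the class of tournaments of the form
$$G(i,j)={\rm sign}\langle\bar x_i,\bar y_j\rangle\quad(i<j),\qquad\bar x_i,\bar y_j\in\{\pm1\}^q.$$
It has at most $4^{Kq}$ members.

**Stage 1: learning a guess.** Label $M:=\lceil(K^2q/\bar\gamma^2)^{1/3}\rceil$ independent uniform pairs. Choose any $G\in\mathcal G$ that agrees with all non-zero labels obtained, or any tournament if there is none.

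**Stage 2: correcting it.** Run BALLOT$(G,\gamma)$.

**Lemma 4.1.** *If $P$ is a mixture of rankings, then on $\mathcal E$ some $G\in\mathcal G$ agrees with every non-zero entry of $T$.*

*Proof.* For a single ranking, write the position of arm $i$ as an $L$-bit string $z_i$, with larger strings preferred. Using orthonormal vectors indexed by binary strings, put

$$x_i=\frac1{\sqrt L}\sum_{l=1}^L(2z_{i,l}-1)\,e_{(z_{i,1},\dots,z_{i,l})},\qquad y_j=\frac1{\sqrt L}\sum_{l=1}^Le_{(z_{j,1},\dots,z_{j,l-1},1-z_{j,l})}.$$

Only the first differing bit contributes to $\langle x_i,y_j\rangle$, which equals $1/L$ if $i\succ j$ and $-1/L$ if $j\succ i$. Take the direct sum over rankings, weighted by the square roots of their probabilities. This gives unit vectors with $\langle x_i,y_j\rangle=2\Delta(i,j)/L$.

Let $\bar x_i$ and $\bar y_j$ record the signs of $x_i$ and $y_j$ along the same $q$ independent Gaussian directions. The product of two corresponding coordinates has mean $\frac2\pi\arcsin\langle x_i,y_j\rangle$. If $T(i,j)\ne0$, then by (1) this mean has the sign of $T(i,j)$ and absolute value at least $\varepsilon/(\pi L)$. By Hoeffding's inequality, the pair gets the wrong sign with probability at most $\exp(-q\varepsilon^2/(2\pi^2L^2))\le K^{-2}$. A union bound concludes. $\square$

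**Theorem 4.2 (Mixtures of rankings).** *The two-stage algorithm is $(\varepsilon,\gamma,\delta/2)$-correct on all matrices. On a mixture of rankings, it computes $O\big(K+(K/(\bar\gamma\varepsilon))^{2/3}\ln K\big)$ labels in expectation. In particular, it finds a median Condorcet winner with*

$$\mathbb E\tau=O\Big(\Big(\frac K{\varepsilon^2}\Big)^{4/3}\ln K\,\ln\frac K\delta\Big).$$

*Proof.* Correctness follows from Thm. 3.1. For the cost, fix labels satisfying (1). A guess with $D>2K^2q/M$ errs on more than a fraction $2Kq/M$ of the pairs, so it fits the sample with probability at most $e^{-2Kq}$. Since $4^{Kq}e^{-2Kq}\le K^{-2}$, Lem. 4.1 shows that Stage 1 returns a guess with $D\le2K^2q/M$, except with probability $K^{-2}$.

For such a guess, (2) is at most $10K+16M$. The exceptional events, including the failure of $\mathcal E$, add at most one label in expectation, because there are fewer than $K^2/2$ pairs. $\square$

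The ingredients of Stage 1 are standard: a dyadic factorisation of the order matrix (compare Hazan et al., 2012), hyperplane rounding (Goemans & Williamson, 1995) and Occam's razor (Blumer et al., 1987). The guess can be found by semidefinite programming followed by the same rounding. It need not come close to determining the scores. For fixed $\varepsilon$ and $\gamma=0$, we allow it about $K^{2/3}$ errors per arm.

### 4.2 LOWER BOUNDS

**Theorem 4.3 (Lower bounds).** *There are absolute constants $c,\gamma_0>0$ such that the following hold whenever $\bar\gamma\le\gamma_0$.*

*(i) For $\varepsilon\le\frac12$, every algorithm that is $(\varepsilon,\gamma,\frac1{10})$-correct on all matrices has $\mathbb E\tau\ge cH_{\rm all}/\varepsilon^2$ on one of them.*

*(ii) For $\varepsilon\le\frac1{64}$, every algorithm that is $(\varepsilon,\gamma,\frac1{10})$-correct on mixtures of rankings has $\mathbb E\tau\ge cH_{\rm mix}/\varepsilon^2$ on one of them.*

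*Both statements remain true under the promise that all off-diagonal gaps are $\pm\varepsilon$.*

Taking $\varepsilon=\frac12$ and $\gamma=0$, and combining with Thm. 3.1, gives the noiseless result.

**Corollary 4.4.** *Finding a vertex of out-degree at least $(K-1)/2$ in a $K$-vertex tournament has randomised query complexity $\Theta(K^{3/2})$.*

**The instances and proof sketch.** The full proof is in Apps. A and B. Take $\gamma=0$. In our instances, every arm misses the median by a few matches, except for the members of one hidden group among $s$. Those have a surplus of order $s$.

The results of the groups form the rows of a random binary matrix with $s$ rows, $n\asymp K$ columns and $r$ ones per column. When $s^2\ll rn/s$, the surplus is smaller than the fluctuations of a partly read row. We show that a constant fraction of the $sn$ cells must then be examined, at a cost of order $\varepsilon^{-2}$ each. The main difficulty is that all row and column sums are prescribed, so the cells are dependent.

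Arbitrary matrices allow $r\asymp s$, which gives $s\asymp\sqrt K$. We realise the instance by a population of rankings when $r\lesssim\varepsilon^{-2}$, which gives $s\asymp(K/\varepsilon^2)^{1/3}$ for large $K$.

## 5 QUANTILES AROUND THE MEDIAN: FROM $K^2$ TO A $K$-FREE COST

For large $\gamma$, it is enough to work on a random subset of the arms. Let $\Lambda:=\ln\frac2{\bar\gamma\delta}$.

**Theorem 5.1 (Quantiles above the median).** *There is an $(\varepsilon,\gamma,\delta)$-correct algorithm with $\mathbb E\tau=O(\Lambda^2H_{\rm all}/\varepsilon^2)$ on all matrices. There is also one with $\mathbb E\tau=O(\Lambda^2H_{\rm mix}/\varepsilon^2)$ on mixtures of rankings.*

*Proof.* Draw $K':=\min\{K,\,1+\lceil40\Lambda/\bar\gamma^2\rceil\}$ arms without replacement. Solve this sub-instance with $\gamma/2$ in place of $\gamma$, which fails with probability at most $\delta/2$.

If $K'<K$, then $\bar\gamma>K^{-1/2}\ge2/K$, so $\gamma\ge\bar\gamma/2$. Given one drawn arm, the others are a uniform sample of its opponents. We apply Hoeffding's inequality for sampling without replacement (Hoeffding, 1963). The probability that $\beta_\varepsilon$ exceeds its value in the sub-instance by more than $\gamma/2$, for some drawn arm, is at most

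$$K'e^{-(K'-1)\bar\gamma^2/8}\le42\Lambda\bar\gamma^{-2}e^{-5\Lambda}\le\delta/2.$$

This proves correctness.

A label costs $O(\Lambda/\varepsilon^2)$ comparisons. Both $\sqrt K/\bar\gamma$ and $(K/\bar\gamma)^{2/3}$ are weighted geometric means of $K$ and $\bar\gamma^{-2}$. Therefore $K'\le42\Lambda\min\{K,\bar\gamma^{-2}\}\le42\Lambda H_{\rm mix}$.

With a fixed guess, Thm. 3.1 uses $O(K'+\sqrt{K'}/\bar\gamma)=O(\Lambda H_{\rm all})$ labels. A sub-instance of a mixture is a mixture, so on mixtures Thm. 4.2 uses $O(K'+\Lambda(K/(\bar\gamma\varepsilon))^{2/3})$ labels. For the second claim, run whichever algorithm has the smaller bound. $\square$

On the other side of the median, a single loss changes the exponent. The next statement adapts the flipped-edge argument of Mande et al. (2023) to noise and to mixtures (App. C).

**Proposition 5.2 (Below the median).** *Let $K\ge9$ be odd and $\varepsilon\le\frac1{10}$. Suppose that $P$ is promised to be a mixture of rankings containing an arm with $\beta_\varepsilon<\frac12$. Finding such an arm with probability $\frac9{10}$ takes $\Omega(K^2/\varepsilon^2)$ expected comparisons in the worst case.*

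**Discussion.** Some bound on $\varepsilon$ is needed in Thm. 4.3(ii). Under a mixture, the three gaps around a triangle sum to at most $\frac12$. Suppose that $\kappa:=\varepsilon-\frac16>0$. Draw $O(\ln\frac1\delta)$ arms, estimate their gaps to within $\kappa/3$, and keep the arcs whose estimate is at least $\varepsilon-\kappa/3$.

The resulting oriented graph contains every defeat by $\varepsilon$ and has no directed triangle. Such a graph on $z$ vertices has a vertex of in-degree below $0.382z$ (Caccetta & Häggkvist, 1978). By the sampling argument above, that vertex is a median winner with probability $1-\delta$. Thus, on mixtures, the cost is independent of $K$ for every fixed $\varepsilon>\frac16$.

## 6 CONCLUSION

The median is the smallest constant quantile at which a Condorcet winner always exists, and such a winner can be found from a vanishing fraction of the pairs. The optimal exponent of $K$ is $3/2$ for arbitrary preferences and $4/3$ for populations of rankings at small fixed margins. We leave open the logarithmic factors in the noisy bounds, and the rate for mixtures when $\frac1{64}<\varepsilon\le\frac16$.

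## REFERENCES

N. Alon. Voting paradoxes and digraphs realizations. *Advances in Applied Mathematics*, 29(1):126–135, 2002.

Anonymous. Exact and approximate Condorcet winner identification in dueling bandits. Submitted to ICLR, 2027.

P. Arora and U. Kumar. Quantum query complexity of tournament solutions. arXiv:2610.39702, 2026.

L. Beretta, F. M. Nardini, R. Trani, and R. Venturini. An optimal algorithm for finding champions in tournament graphs. arXiv:2111.13621, 2021.

J. Bertrand. Solution d'un problème. *Comptes Rendus de l'Académie des Sciences*, 105:369, 1887.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Occam's razor. *Information Processing Letters*, 24(6):377–380, 1987.

L. Caccetta and R. Häggkvist. On minimal digraphs with given girth. *Congressus Numerantium*, 21:181–187, 1978.

K. Chandrasekaran and R. Karp. Finding a most biased coin with fewest flips. In *COLT*, 2014.

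U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 23(5):1001–1018, 1994.

A. S. Gilani, N. S. Mande, S. Patro, and N. Raja. Quantum query complexity of maximum degree and its generalizations. arXiv:2610.13906, 2026.

M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 42(6):1115–1145, 1995.

E. Hazan, S. Kale, and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. In *COLT*, 2012.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

A. Maiti, R. Boczar, K. Jamieson, and L. Ratliff. Near-optimal pure exploration in matrix games: A generalization of stochastic bandits & dueling bandits. In *AISTATS*, 2024.

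N. S. Mande, M. Paraashar, and N. Saurabh. Randomized and quantum query complexities of finding a king in a tournament. arXiv:2308.02472, 2023.

D. C. McGarvey. A theorem on the construction of voting paradoxes. *Econometrica*, 21(4):608–610, 1953.

E. M. Saad, V. Thuot, and N. Verzelen. The sampling complexity of Condorcet winner identification in dueling bandits. arXiv:2603.15189, 2026.

Y. Yue, J. Broder, R. Kleinberg, and T. Joachims. The K-armed dueling bandits problem. *Journal of Computer and System Sciences*, 78(5):1538–1556, 2012.

## A THE HIDDEN ROW PROBLEM

Let $r,s,n,w\ge1$ be powers of two, and put $p:=r/s$ and $\sigma:=sw$. For $g\in[s]$, let $\mathcal X_g$ be the set of matrices $X\in\{0,1\}^{s\times n}$ in which

- every column has $r$ ones,
- every row other than $g$ has $pn-w$ ones,
- row $g$ has $pn-w+\sigma$ ones.

Draw $g$ uniformly, and then $X$ uniformly in $\mathcal X_g$. A query to the cell $(h,j)$ returns an independent Bernoulli variable with mean $\frac12+\varepsilon(2X_{hj}-1)$. Write $\mathbb P_g$ for the law of the experiment given $g$.

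**Proposition A.1.** *There is an absolute constant $c_0\in(0,\frac14]$ with the following property. If $p\le\frac1{128}$ and $\sigma^2\le c_0pn$, then every algorithm that returns $g$ with probability at least $\frac9{10}$ makes at least $c_0sn/\varepsilon^2$ queries in expectation.*

*Proof.* The hypotheses give $s\ge128$ and $\sigma\le pn/4$. In particular, $s$ divides $n$. Let $\theta:=e^{-160}/3$, take $c_0\le\theta/12800$, and suppose that some successful algorithm makes fewer queries than claimed. Transcripts include its internal randomness.

**Step 1: $\mathcal X_g$ is large.** We claim that
$$|\mathcal X_g|\ge(ep)^{-r(n-2\sigma)}.\tag{3}$$

Index the rows cyclically. To each row $h$ attach two columns, with ones on $\{h,\dots,h+r-1\}$ and on $\{h-r+1,\dots,h\}$. For each $h\ne g$, at least one of these two columns has a zero in row $g$. In one such column, move the one from row $h$ to row $g$. This gives a block of $2s$ columns whose row sums are $2r-1$, plus $s$ in row $g$. Use $w$ copies of this block.

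There remain $n_1:=n-2\sigma$ columns. Split the rows into $r$ sets of size $1/p$. In each set, give every remaining column a single one, so that each row receives $pn_1$ ones. For each set, the number of ways is
$$\frac{n_1!}{((pn_1)!)^{1/p}}\ge\frac{(n_1/e)^{n_1}}{(pn_1)^{n_1}}=(ep)^{-n_1}.$$
All resulting matrices lie in $\mathcal X_g$, which proves (3).

Let $\mathbb Q$ be the law of the experiment when the cells are i.i.d. Bernoulli$(p)$. Each member of $\mathcal X_g$ has the same probability $p^{rn}(1-p)^{(s-r)n}\ge(p/e)^{rn}$. Hence

$$\mathbb P_g=\mathbb Q(\,\cdot\mid X\in\mathcal X_g),\qquad\mathbb Q(X\in\mathcal X_g)\ge e^{-2rn}p^{2r\sigma}\ge e^{-3rn},\tag{4}$$

where the last inequality uses $2\sigma\ln(1/p)\le2np\ln(1/p)\le n$.

**Step 2: few cells are opened.** We separate the cells about which much has been learned from the others, in the spirit of Feige et al. (1994). For a cell, let $W$ be its number of answers $1$ so far minus its number of answers $0$. Put $b:=\lfloor1/(4\varepsilon)\rfloor$. The cell is *opened* when it is first queried while $|W|=b$.

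The answers of an unopened cell have a likelihood ratio in $[\frac13,3]$ between its two possible values. Indeed, for $\varepsilon>\frac14$ there are no such answers. For $\varepsilon\le\frac14$, we have $|W|\le b$ and $\ln\frac{1+2\varepsilon}{1-2\varepsilon}\le4\varepsilon\ln3$.

Suppose that $b\ge1$, so that $b\ge1/(8\varepsilon)$. Freeze each $W$ when $|W|$ first reaches $b$, and consider the sum of $W^2$ over all cells. Given $X$ and the past, a query increases this sum by at most $1+4\varepsilon b\le2$ in expectation. Every opened cell contributes $b^2$. The expected number of opened cells is therefore at most $128\varepsilon^2\mathbb E\tau$. If $b=0$, this bound is immediate.

Abort the algorithm, with an arbitrary output, just before it would open more than $\theta sn$ cells. By Markov's inequality, it still succeeds with probability at least $0.89$. We analyse this modified algorithm from now on.

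**Step 3: few ones are opened.** Let $Z$ be the number of opened cells that contain a one. Under $\mathbb Q$, the cells remain independent given the transcript. Condition on the transcript so far and on the values of all previously opened cells. A cell about to be opened then contains a one with probability at most $3p$. It follows that

$$\mathbb E_{\mathbb Q}\,e^{160Z}\le(1+3pe^{160})^{\theta sn}\le e^{rn},\qquad\mathbb Q(Z\ge rn/32)\le e^{-4rn}.$$

By (4), $\mathbb P_g(Z\ge rn/32)\le e^{-rn}\le0.01$.

**Step 4: the algorithm distinguishes two rows.** *Flag* a row when $n/64$ of its cells have been opened, or when it is returned. Returning counts as a separate step, so rows are flagged one at a time.

For $g\ne h$, let $J:=\{j:X_{gj}\ne X_{hj}\}$. Let $A_{g,h}$ be the event that $g$ is flagged and that, when this first happens,

- $h$ has not been flagged, and
- at least $pn/4$ columns $j\in J$ have both $(g,j)$ and $(h,j)$ unopened.

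The events $A_{g,h}$ and $A_{h,g}$ are disjoint.

Consider a run that returns the hidden row $g$ and has $Z<rn/32$. Such runs have probability at least $0.88$. At the time $g$ is first flagged, call a one in a cell $(h,j)$, $h\ne g$, *spoiled* if that cell is opened, or $(g,j)$ is opened, or $X_{gj}=1$. Row $g$ has at most $2pn\le n/64$ ones and at most $n/64$ opened cells. The number of spoiled ones is thus at most $Z+rn/32\le rn/16$.

Consequently, at most $s/8$ rows have $pn/2$ or more spoiled ones. Every other row $h\ne g$ has at least $pn/2-w\ge pn/4$ unspoiled ones. Each of these lies in a column of the kind required by $A_{g,h}$. Moreover, at most $64\theta s$ rows other than $g$ are ever flagged. So $A_{g,h}$ fails for at most a fraction $(\frac18+64\theta)\frac s{s-1}\le0.13$ of the rows $h\ne g$.

Averaged over ordered pairs, $\mathbb P_g(A_{g,h})$ is therefore at least $\frac34$. By disjointness, the average of $\mathbb P_h(A_{g,h})$ is at most $\frac14$. Hence some pair satisfies

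$$\mathbb P_g(A_{g,h})-\mathbb P_h(A_{g,h})\ge\tfrac12.\tag{5}$$

**Step 5: no two rows can be distinguished in this way.** Fix this pair. Let $Y$ consist of the other $s-2$ rows and the entrywise sum of rows $g$ and $h$. It determines $J$, and $|J|\le3pn$. Exchanging the two rows is a bijection from $\mathcal X_g$ to $\mathcal X_h$ that preserves $Y$. Thus $Y$ has the same law under $\mathbb P_g$ and $\mathbb P_h$.

Condition on $Y$. We may assume $|J|\ge pn/4\ge\sigma^2$, since otherwise $A_{g,h}$ is impossible. Only the string $x:=(X_{gj})_{j\in J}$ is still unknown. Let $\mathbb U$ be the law of the experiment when $x$ consists of independent fair bits, and put $a_\pm:=(|J|\pm\sigma)/2$. Writing $|x|$ for the number of ones,

$$\mathbb P_g(\,\cdot\mid Y)=\mathbb U(\,\cdot\mid|x|=a_+),\qquad\mathbb P_h(\,\cdot\mid Y)=\mathbb U(\,\cdot\mid|x|=a_-).$$

The two conditioning events have the same probability. Since $\sigma^2\le|J|\le3pn$, Stirling's formula bounds this probability below by $c_1/\sqrt{pn}$, with $c_1>0$ absolute.

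Given $Y$, the event $A_{g,h}$ is determined by the transcript up to the first flagging of $g$. Fix a transcript in this event. Under $\mathbb U$, the bits of $x$ are conditionally independent, and at least $pn/4$ of them have odds in $[\frac19,9]$. The conditional law $\mu$ of $|x|$ thus has variance $V\ge0.09\,pn/4\ge pn/50$.

As $\mu$ is the law of a sum of independent bits, its characteristic function has modulus at most $e^{-2V\sin^2(t/2)}\le e^{-2Vt^2/\pi^2}$ on $[-\pi,\pi]$. Fourier inversion gives

$$|\mu(a_+)-\mu(a_-)|\le\frac1{2\pi}\int_{-\pi}^{\pi}\sigma|t|\,e^{-2Vt^2/\pi^2}dt\le\frac\sigma V\le\frac{50\sigma}{pn}.$$

Apply Bayes' rule, and integrate over these transcripts and over $Y$. This yields

$$\mathbb P_g(A_{g,h})-\mathbb P_h(A_{g,h})\le\frac{50\sigma}{c_1\sqrt{pn}}\le\frac{50\sqrt{c_0}}{c_1}.$$

For a small enough $c_0$, this contradicts (5). $\square$

## B PROOF OF THEOREM 4.3

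Let $m$ be the power of two in $(K/8,K/4]$, and let $f:=K-2m\in[2m,6m)$. In B.3 we choose parameters that satisfy the hypotheses of Proposition A.1 together with

$$n\le m,\qquad w\ge192\,\bar\gamma n.\tag{6}$$

Put $v:=wm/(8n)$. Then $v\ge3\bar\gamma K\ge\gamma K+3$. Since $w\le pn$, we also have $v\le m/1024$.

### B.1 THE TOURNAMENT

Split the arms into classes $\mathcal R,\mathcal C,\mathcal F$ of sizes $m,m,f$. Split $\mathcal R$ into $s$ equal groups and $\mathcal C$ into $n$ equal groups. For $X\in\mathcal X_g$, define a tournament $T_X$ as follows.

- An arm in group $h$ of $\mathcal R$ beats an arm in group $j$ of $\mathcal C$ if and only if $X_{hj}=1$.
- Inside a class of size $z$, use the *circular tournament*: for $i<j$, arm $i$ beats arm $j$ if and only if $j-i\le z/2$. Every arm has at least $z/2-1$ losses there.
- Give the arms of each class equally spaced positions in $[0,1)$. An arm of $\mathcal F$ at position $y$ beats an arm of $\mathcal R$ at position $x$ if and only if $(y-x)\bmod1<\alpha_{\mathcal R}$. Use the same rule against $\mathcal C$ with $\alpha_{\mathcal C}$, where

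$$\alpha_{\mathcal R}f=\tfrac f2-(\tfrac12-p)m-7v,\qquad\alpha_{\mathcal C}f=\tfrac f2+(\tfrac12-p)m+v.$$

Both $\alpha_{\mathcal R}$ and $\alpha_{\mathcal C}$ lie in $(0,1)$. An arc of length $\alpha$ contains at least $\alpha z-1$ of $z$ equally spaced points. This gives the following counts.

| Arm | Lower bound on losses outside its class |
|---|---|
| in $\mathcal R$, outside group $g$ | $(1-p)m+8v+\alpha_{\mathcal R}f-1=\frac{m+f}2+v-1$ |
| in $\mathcal C$ | $pm+\alpha_{\mathcal C}f-1=\frac{m+f}2+v-1$ |
| in $\mathcal F$ | $(2-\alpha_{\mathcal R}-\alpha_{\mathcal C})m-2=m+\frac{6vm}f-2\ge m+v-2$ |

Every arm outside group $g$ of $\mathcal R$ therefore has at least $K/2+v-3>(\frac12+\gamma)(K-1)$ losses in total.

Take $\Delta=\varepsilon T_X$. Any valid output reveals $g$. Only the entries between $\mathcal R$ and $\mathcal C$ depend on $X$, so each comparison can be simulated with at most one query. By Proposition A.1, an algorithm that is correct on these instances has $\mathbb E\tau\ge c_0sn/\varepsilon^2$ on one of them.

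### B.2 REALISATION BY RANKINGS

**Lemma B.1.** *If $64\varepsilon\sqrt r\le1$, then $\varepsilon T_X$ is the gap matrix of a mixture of rankings.*

The cancellation of reversed rankings used below goes back to McGarvey (1953). Alon (2002) showed that every tournament can be realised with margin of order $K^{-1/2}$. Here we need equal margins that depend only on $r$.

*Proof.* The gap matrices of mixtures form a compact convex set, which is symmetric because rankings can be reversed. Let $\|\cdot\|$ be its gauge. It is subadditive, and it suffices to prove $\|T_X\|\le64\sqrt r$.

A mixture on a subset of the arms extends to all arms with zero gaps elsewhere. To do this, place the other arms below the subset in a fixed order, or above it in the reverse order, with equal probability. In particular, the $\pm1$ matrix of a ranking of a subset, extended by zero, has gauge at most $2$.

For disjoint sets $U,V$ and a $U\times V$ matrix $E$, write $[E]$ for its skew-symmetric extension by zero. Call $E$ a *threshold matrix* if $E(x,y)=\mathbf 1\{x\succ y\}$ for some ranking of $U\cup V$. Moving all of $V$ above $U$, while keeping their internal orders, subtracts $2[E]$ from the $\pm1$ matrix of this ranking. Hence $\|[E]\|\le2$. The all-ones matrix $\mathbf 1$ is a threshold matrix.

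*Inside the classes.* A circular tournament is a ranking minus $2[E]$, where $E(i,j)=\mathbf 1\{j-i>z/2\}$ is a threshold matrix on $\{i\le z/2\}\times\{j>z/2\}$. Its gauge is at most $6$. The three classes contribute at most $18$.

*Blocks involving $\mathcal F$.* Each has the form $[2E-\mathbf 1]$, where
$$E=\mathbf 1\{y-x<\alpha\}-\mathbf 1\{y-x<0\}+\mathbf 1\{y-x<\alpha-1\}.$$
Each of these two blocks contributes at most $14$.

*The block $\mathcal R\times\mathcal C$.* It equals $[2\tilde X-\mathbf 1]$, where $\tilde X$ repeats the entries of $X$ over the groups. Draw independent uniform signs $\xi_h$, and let $\zeta_j:={\rm sign}(\sum_hX_{hj}\xi_h)$, breaking ties by fair coins. Then
$$\mathbb E[\xi_h\zeta_j]=\kappa_rX_{hj},\qquad\kappa_r:=\frac{\mathbb E|\xi_1+\dots+\xi_r|}r\ge\frac1{\sqrt{3r}}.$$
The inequality follows from Hölder's inequality, since the sum has second moment $r$ and fourth moment at most $3r^2$.

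These signs split $\mathcal R$ into tiers $\mathcal R^\pm$ and $\mathcal C$ into tiers $\mathcal C^\pm$. Order each tier uniformly at random, and use one of the following two rankings with equal probability:

$$\mathcal R^+\succ\mathcal C^+\succ\mathcal R^-\succ\mathcal C^-,\qquad\mathcal C^-\succ\mathcal R^+\succ\mathcal C^+\succ\mathcal R^-.$$

The law of $(\xi,\zeta)$ is invariant under a global change of sign, so all gaps inside $\mathcal R$ and inside $\mathcal C$ vanish. An arm of group $h$ of $\mathcal R$ beats an arm of group $j$ of $\mathcal C$ with probability

$$\tfrac12\big(1-\mathbb P(\xi_h=-1,\zeta_j=1)+\mathbb P(\xi_h=1,\zeta_j=1)\big)=\tfrac12+\tfrac14\kappa_rX_{hj}.$$

Thus $\|[\tilde X]\|\le4\sqrt{3r}$. Summing all contributions, $\|T_X\|\le18+28+2+8\sqrt{3r}\le64\sqrt r$. $\square$

### B.3 CHOICE OF PARAMETERS

Let $c_2:=c_0/(2^{21}\cdot384^2)$ and $\gamma_0:=c_2$. Let $n$ be the largest power of two not exceeding $\min\{K/8,\,c_2/\bar\gamma^2\}$. Then $n\le m$ and $\bar\gamma n\ge\frac1{16}$. Let $w$ be the least power of two with $w\ge192\bar\gamma n$. Then (6) holds, and $w\le384\bar\gamma n$. Put

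$$\Gamma:=\frac{c_0}{384^2\,\bar\gamma^2n}\ \ge\ 2^{21}.$$

Set $r_{\max}:=\infty$ for part (i), and $r_{\max}:=(64\varepsilon)^{-2}\ge1$ for part (ii). Choose first $r$ and then $s$ as the largest powers of two with

$$r\le\min\big\{r_{\max},\sqrt{\Gamma/2^{21}}\big\},\qquad s\le(r\Gamma)^{1/3}.$$

Since $(128r)^3\le r\Gamma$, we have $p\le\frac1{128}$. Also $s^3w^2\le r\Gamma w^2\le c_0rn$, which is the condition $\sigma^2\le c_0pn$. So B.1 applies, and in part (ii) its instances are mixtures by Lem. B.1.

Up to absolute constants, $n\asymp\min\{K,\bar\gamma^{-2}\}$ and

$$sn\ \gtrsim\ n\min\big\{\sqrt\Gamma,\,(r_{\max}\Gamma)^{1/3}\big\}\ \asymp\ \min\Big\{\frac{\sqrt n}{\bar\gamma},\ r_{\max}^{1/3}\Big(\frac n{\bar\gamma}\Big)^{2/3}\Big\}.$$

This is $\Omega(H_{\rm all})$ in part (i) and $\Omega(H_{\rm mix})$ in part (ii). $\square$

## C PROOF OF PROPOSITION 5.2

Let $T_0$ be the circular tournament on $K$ arms, which is regular because $K$ is odd. Let $T_e$ be obtained from it by reversing the pair $e$. The proof of Lem. B.1 gives $\|T_e\|\le6+4$, so $\varepsilon T_e$ is a mixture. Its only valid answer is the arm $a_e$ that gained a win.

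Suppose that an algorithm succeeds with probability $\frac9{10}$ and has expected cost at most $Q$ on each $\varepsilon T_e$. Stop it before it exceeds $10Q$ comparisons. It still succeeds with probability at least $\frac45$.

Now run it on $\varepsilon T_0$. On average over $e$, it compares the pair $e$ at most $10Q/\binom K2$ times in expectation, and it returns $a_e$ with probability at most $1/K$. By Markov's inequality, some pair $e$ satisfies both bounds up to a factor $3$. For this pair, $a_e$ is returned with probability at most $\frac13$.

Each comparison of $e$ contributes at most $9\varepsilon^2$ to the Kullback–Leibler divergence between the runs on $\varepsilon T_0$ and $\varepsilon T_e$. Other comparisons contribute nothing. The chain rule and Pinsker's inequality give

$$\frac{270\,\varepsilon^2Q}{\binom K2}\ge2\Big(\frac45-\frac13\Big)^2,$$

so $Q=\Omega(K^2/\varepsilon^2)$. $\square$
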